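\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}

\title[Exact SOS relaxations for SOS-convex SPLD programs]{SOS-convex SPLD polynomial optimization and the size of exact SOS relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jiao, Lee and Thao (arXiv:2502.11343) relax programs with {\it separable plus lower degree {\rm (SPLD)}} data by univariate sums of squares (SOS) and one multivariate SOS of degree $2r$. They prove exactness when the separable and the lower-degree parts are each SOS-convex. In this paper, we assume only that their sum is SOS-convex, and we bound the order $r$ that exactness then requires for data of degree $2d$ in $n\geq2$ variables. If the mixed terms have degree at most three, $r=1$ suffices. If they may have degree four, one needs $r>e^{-3/4}d$. For degree six one needs $r\geq d-1$, and $r\geq d$ when $d$ is odd, so that nothing is saved over the dense relaxation. Below these thresholds, the BSOS-SPLD hierarchy fails to converge finitely for some strongly convex objectives on a box. We then give a different SOS relaxation that is exact for all SOS-convex SPLD programs with finite value and a Slater point. For mixed terms of fixed degree, its size is polynomial in $n$ and linear in $d$. Among exact SOS relaxations whose blocks do not depend on the data, its total size is minimal for mixed terms of degree four, and minimal up to a constant factor for degree six.
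\end{abstract}

\maketitle

\section{Introduction}

Convexity and sparsity both make polynomial optimization easier, and it is natural to ask whether their benefits can be combined. Consider the problem
\begin{align}\label{CP}
\inf_{\bx\in\R^n}\ \{f(\bx)\colon g_i(\bx)\leq0,\ i=1,\ldots,m\},\tag{${\rm CP}$}
\end{align}
where $f,g_1,\ldots,g_m$ are SOS-convex polynomials of degree at most $2d$. Under Slater's condition, its value is computed by one semidefinite program \cite{HN2010,Lasserre2009}. The matrix in that program has size $\binom{n+d}{d}$, which is prohibitive unless $n$ or $d$ is small. Smaller exact relaxations are known in the following situations.
\begin{itemize}
\item[(i)] Helton and Nie \cite{HN2008} reduce the monomial basis by means of the Newton polytopes of the data. This gives no reduction if the data contain all of $1,x_1^{2d},\ldots,x_n^{2d}$.
\item[(ii)] Nie et al.\ \cite{Nie2024} show that the correlatively sparse relaxation is exact when each sparse summand is SOS-convex.
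\item[(iii)] For convex separable plus quadratic (SPQ) data, Ahmadi et al.\ \cite{ADH2023} show that $n$ univariate blocks and one block of size $n+1$ suffice. They assume nothing about the two parts separately. (See \cite{Naskar2026} for a study of separable plus biquadratic quartic forms.)
\item[(iv)] Jiao et al.\ \cite{JLT2025} introduced separable plus lower degree (SPLD) polynomials. Their relaxation has $n$ univariate blocks and one block of size $\binom{n+r}{r}$. By \cite[Theorem~5.2]{JLT2025}, it is exact if each polynomial in the data is the sum of a {\it convex} separable polynomial and an {\it SOS-convex} polynomial of degree at most $2r$. We call this the {\it splitting hypothesis}.
\end{itemize}

A comparison of (iii) and (iv) suggests that the splitting hypothesis might be removable, perhaps after raising $r$ by an amount that depends only on the lower-degree part. To our knowledge, no example of SOS-convex data for which the relaxation in (iv) fails has been given.

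\subsection*{Contributions}
Our results are stated in terms of the following quantity.
\begin{definition}[Coupling degree]
A monomial is {\it mixed} if it involves at least two variables. A polynomial has {\it coupling degree at most $\nu$} if all its mixed monomials have degree at most $\nu$.
\end{definition}
Such a polynomial is SPLD as soon as its degree exceeds $\nu$. Below, $n\geq2$, $\nu<2d$, and exactness refers to all problems \eqref{CP} with finite value, a Slater point, and SOS-convex data of degree at most $2d$ and coupling degree at most $\nu$.
\begin{itemize}
\item[(C1)] We bound the least $r$ for which the relaxation of \cite{JLT2025} is exact (Theorem~\ref{thm:main}):
\begin{center}
\begin{tabular}{ll}
\hline
Coupling degree & Least exact order\\
\hline
$\nu\leq3$ & $r=1$\\
$\nu=4,5$ & $e^{-3/4}d<r\leq d$\\
$\nu=6,7$ & $r=d$ for odd $d$, and $r\in\{d-1,d\}$ for even $d$\\
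$\nu\geq8$ & $r=d$\\
\hline
\end{tabular}
\end{center}
Thus the theorem of \cite{ADH2023} extends to cubic coupling and no further. All the lower bounds come from bivariate examples.
\item[(C2)] For $r$ below the least exact order, the BSOS-SPLD hierarchy of \cite{JLT2025} on the box fails to converge finitely on a relatively open set of SOS-convex objectives, which includes strongly convex ones (Corollary~\ref{cor:bsos}).
\item[(C3)] The splitting hypothesis can nevertheless be removed if the blocks are changed (Theorem~\ref{thm:exact}). For fixed $\nu=2\rho\geq4$, one block of size $O(n^\rho+dn^{\rho-1})$ is exact. For $\nu=4$, it is also enough to keep $r=2$ and add $2n-2$ monomials to each univariate block.
\item[(C4)] Among exact SOS relaxations with data-independent blocks, the single block in (C3) has the least total size for $\nu=4$, and the least order of magnitude, $n^3+dn^2$, for $\nu=6$. Moreover, for $\nu=6$ and odd $d\geq7$, some block must reach degree above $d/4$ in two different variables (Theorem~\ref{thm:optimal}).
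\end{itemize}

\subsection*{Outline}
Section~\ref{sect:2} collects notation and elementary facts. Section~\ref{sect:3} proves (C1) and (C2), and Section~\ref{sect:4} treats (C3) and (C4). Section~\ref{sect:5} lists what remains open. The proof of Theorem~\ref{thm:optimal} is in the Appendix.

\section{Preliminaries}\label{sect:2}

We write $\R[\bx]_d$ for the space of real polynomials of degree at most $d$ in $\bx=(x_1,\ldots,x_n)$, and $s(n,d):=\binom{n+d}{d}$ for its dimension. For a space $W$ of polynomials, $\Sigma(W)$ is the cone of sums of squares of elements of $W$. We put $\Sigma[\bx]_r:=\Sigma(\R[\bx]_r)$ and $\Sigma[x_j]:=\Sigma(\R[x_j])$. The latter cone consists of all nonnegative polynomials in $x_j$.

A polynomial $f$ is {\it SOS-convex} \cite{HN2010} if $\nabla^2f=F^TF$ for a polynomial matrix $F$. Equivalently, the {\it Hessian form} $H_f:=\mathbf v^T\nabla^2f(\bx)\mathbf v$ is SOS in $(\bx,\mathbf v)$. Let $\cV(n,d,\nu)$ be the space of polynomials in $\R[\bx]_{2d}$ with coupling degree at most $\nu$, and let
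\[
\cN(n,d,\nu):=\{f\in\cV(n,d,\nu)\colon f \text{ is SOS-convex and nonnegative}\}.
\]
A nonnegative convex polynomial attains its minimum \cite{Belousov2002}. If $\va$ minimizes $f\in\cN(n,d,\nu)$, then Taylor's formula gives
\begin{equation}\label{taylor}
f(\bx)=f(\va)+\int_0^1(1-t)\,\big\|F(\va+t(\bx-\va))(\bx-\va)\big\|^2\,dt.
\end{equation}
Helton and Nie \cite{HN2010} used this identity to show that $f\in\Sigma[\bx]_d$.

\begin{definition}
A {\it block cone} is a cone $\cC=\Sigma(W_1)+\cdots+\Sigma(W_q)$ with $1\in\cC$, where the {\it blocks} $W_i$ are finite-dimensional spaces of polynomials. Its {\it total size} is $\sum_i\dim W_i$. It defines the semidefinite relaxation
\begin{align}\label{DC}
\sup_{\mu\in\R,\ \lambda_i\geq0}\Big\{\mu\colon f+\sum_{i=1}^m\lambda_ig_i-\mu\in\cC\Big\}.\tag{${\rm D}_{\cC}$}
\end{align}
We call $\cC$ {\it exact for $(n,d,\nu)$} if ${\rm val}\eqref{DC}={\rm val}\eqref{CP}$ whenever $m\geq0$, the data are SOS-convex members of $\cV(n,d,\nu)$, ${\rm val}\eqref{CP}$ is finite, and all $g_i$ are negative at some common point.
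\end{definition}

\begin{lemma}\label{lem:cone}
A block cone $\cC$ is closed. It is exact for $(n,d,\nu)$ if and only if $\cN(n,d,\nu)\subset\cC$.
\end{lemma}
\begin{proof}
Each element of $\Sigma(W_i)$ is a sum of $\dim W_i$ squares. Along a convergent sequence in $\cC$, these squares are uniformly bounded on the unit ball, so their coefficients converge along a subsequence. Hence $\cC$ is closed.

Under Slater's condition, Lagrangian duality gives $\lambda_i\geq0$ such that $f+\sum_i\lambda_ig_i-{\rm val}\eqref{CP}$ belongs to $\cN(n,d,\nu)$. So the inclusion implies exactness. Conversely, exactness for $m=0$ and closedness give $f-\min f\in\cC$, and hence $f\in\cC$, for all $f\in\cN(n,d,\nu)$.
\end{proof}

For an SOS polynomial $h$, define
\[
U(h):=\{g\colon h-\varepsilon g^2\text{ is SOS for some }\varepsilon>0\}.
\]
\begin{lemma}\label{lem:U}
Let $h$ and $h'$ be SOS polynomials.
\begin{itemize}
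\item[\rm(i)] $U(h)$ is a vector space, and $U(h)\subset U(h+h')$.
\item[\rm(ii)] If $q$ is a sum of products of two elements of $U(h)$, then $h+\varepsilon q$ is SOS whenever $|\varepsilon|$ is small. In particular, $g\in U(h)$ if $g^2$ is such a product.
\item[\rm(iii)] If $q$ is a sum of products $gg'$ with $g\in U(h)$ and $g'\in U(h')$, then $h+q+Kh'$ is SOS for all large $K$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) holds because $2g^2+2g'^2-(g+g')^2$ is a square. Parts (ii) and (iii) hold because $\delta g^2\pm2gg'+\delta^{-1}g'^2$ is a square for every $\delta>0$.
\end{proof}

Finally, we need a classical least squares computation. For $b>0$, put $I_b(p):=\int_0^1p(x)\,bx^{b-1}dx$.
\begin{lemma}\label{lem:muntz}
The minimum of $I_b(p^2)$ over all univariate $p$ with $\deg p\leq N$ and $p(0)=1$ equals
\[
\Lambda_b(N):=\prod_{k=1}^N(1+b/k)^{-2}.
\]
\end{lemma}
\begin{proof}
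For distinct exponents $a_0,\ldots,a_N>-1/2$, the distance in $L^2(0,1)$ from $x^{a_0}$ to the span of $x^{a_1},\ldots,x^{a_N}$ is
\[
(2a_0+1)^{-1/2}\prod_{k=1}^N\frac{|a_0-a_k|}{a_0+a_k+1};
\]
see \cite[Section~4.2]{BE1995}. Take $a_k=k+(b-1)/2$.
\end{proof}

\section{Lower bounds for the SPLD relaxation}\label{sect:3}

The relaxation of \cite[Section~5.2]{JLT2025} is \eqref{DC} for the cone
\[
\cC_r:=\Sigma[\bx]_r+\sum_{j=1}^n\Sigma[x_j].
\]
We allow the univariate summands any degree. In a sum of nonnegative polynomials, no summand has larger degree than the sum. Thus $\cC_r\cap\R[\bx]_{2d}$ is a block cone, and Lemma~\ref{lem:cone} shows that the least exact order is
\[
R(n,d,\nu):=\min\{r\geq1\colon\cN(n,d,\nu)\subset\cC_r\}.
\]
We have $R(n,d,\nu)\leq d$ by \eqref{taylor}. Moreover, $R$ is nondecreasing in each argument; for $n$, set the extra variables to zero.

\begin{theorem}\label{thm:main}
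Let $n\geq2$ and $2\leq\nu<2d$, and write $R=R(n,d,\nu)$.
\begin{itemize}
\item[\rm(i)] If $\nu\leq3$, then $R=1$.
\item[\rm(ii)] If $\nu\geq4$, then $\sum_{k=R}^{d-1}1/k\leq3/4$. In particular, $R>e^{-3/4}d$.
\item[\rm(iii)] If $\nu\geq6$, then $R\geq d-1$. If, in addition, $d$ is odd or $\nu\geq8$, then $R=d$.
\end{itemize}
\end{theorem}

The three parts are proved in the next three subsections. For bivariate polynomials, we write $\bx=(x,y)$ and $\mathbf v=(v,w)$.

\subsection{Cubic coupling}

\begin{proof}[Proof of Theorem~\ref{thm:main} {\rm(i)}]
Let $f\in\cN(n,d,3)$. Then $\partial_j^2f$ is the sum of a polynomial $\theta_j(x_j)$ and a linear form in the other variables. Since $\partial_j^2f\geq0$, this linear form vanishes, so $f$ has no mixed monomial $x_j^2x_i$. For $i\neq j$, the affine function $\partial_i\partial_jf$ satisfies $(\partial_i\partial_jf)^2\leq\theta_i(x_i)\theta_j(x_j)$, so it cannot involve a third variable. Thus $f$ is SPQ, and we may conclude as in \cite{ADH2023}. Namely, if $c_j$ minimizes $\theta_j$, then
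\[
\nabla^2f(\bx)=\nabla^2f(c_1,\ldots,c_n)+{\rm diag}\big(\theta_j(x_j)-\theta_j(c_j)\big).
\]
The first matrix is positive semidefinite and the diagonal entries of the second are univariate SOS. So \eqref{taylor} gives $f\in\cC_1$.
\end{proof}

\subsection{Quartic coupling}

The obstruction in this case is that a degenerate quadratic part must be carried entirely by the multivariate block.

\begin{lemma}\label{lem:tau}
Suppose that $f\in\cC_r$ is the sum of $(x+y)^2$ and terms of degree at least three. Then there is a nonnegative $\tau\in\R[x]_{2r-2}$ with $\tau(0)=1$ and $x^2\tau(x)\leq f(x,0)$ for all $x$.
\end{lemma}
\begin{proof}
Write $f=\sigma+\sigma_1(x)+\sigma_2(y)$ as in the definition of $\cC_r$. All three summands vanish at the origin. So they have zero gradient and positive semidefinite Hessian there. Since
\[
\nabla^2\sigma(0)=\begin{pmatrix}2-\sigma_1''(0)&2\\2&2-\sigma_2''(0)\end{pmatrix},
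\]
we get $\sigma_1''(0)=\sigma_2''(0)=0$. Take $\tau(x):=\sigma(x,0)/x^2$.
\end{proof}

\begin{example}\label{ex:small}
The SPLD polynomial
\[
f(x,y):=(x+y)^2+x^2y^2+y^4-\tfrac1{18}x^4+\tfrac1{15}x^6
\]
is SOS-convex, because
\[
\tfrac12H_f=\big((1-x^2)v+w\big)^2+x^2(v+w)^2+y^2v^2+\tfrac23(xv+3yw)^2.
\]
Its minimum is $f(0,0)=0$. If $f\in\cC_2$, then Lemma~\ref{lem:tau} gives a nonnegative $\tau$ of degree at most two with $\tau(0)=1$ and $\tau\leq1-x^2/18+x^4/15$. Then $\tau$ has a strict local maximum at $0$, which is impossible. Hence the relaxation with $r=2$ has a negative value, and $R(2,3,4)=3$.
\end{example}

In general, quartic coupling allows us to prescribe $\partial_x^2f(x,0)$ almost freely. We choose it by means of Lemma~\ref{lem:muntz}.

\begin{proof}[Proof of Theorem~\ref{thm:main} {\rm(ii)}]
We may assume $R<d$. Fix $b\in(0,1)$, and choose $p\in\R[x]_{d-1}$ with $p(0)=1$ and $I_b(p^2)=\Lambda_b(d-1)$. Let $q$ be the polynomial $(1-p)/x$. For $\gamma>0$, define $s_\gamma\in\R[x]_{2d}$ by
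\[
s_\gamma(0)=s_\gamma'(0)=0,\qquad s_\gamma''=2p^2+\gamma^{-1}(2q^2+4x^2),
\]
and put
\[
f_\gamma(x,y):=s_\gamma(x)+2xy+y^2+\gamma x^2y^2+\tfrac13\gamma^3y^4.
\]
Using $p+xq=1$, we find
\[
\tfrac12H_{f_\gamma}=(pv+w)^2+\gamma^{-1}(qv+\gamma xw)^2+\gamma y^2v^2+2\gamma^{-1}(xv+\gamma^2yw)^2.
\]
Moreover, $f_\gamma$ is $(x+y)^2$ plus terms of degree at least three. Thus $f_\gamma\in\cN(2,d,4)\subset\cC_R$.

Let $\tau$ be given by Lemma~\ref{lem:tau}. It is a sum of squares of polynomials of degree at most $R-1$, and $\tau(0)=1$. Applying Lemma~\ref{lem:muntz} to each square gives
\[
\Lambda_b(R-1)\leq I_b(\tau)\leq I_b(s_\gamma/x^2).
\]
As $\gamma\to\infty$, the polynomial $s_\gamma/x^2$ tends to $2\int_0^1(1-t)p(tx)^2dt$. For $0<t\leq1$, the substitution $z=tx$ shows that $I_b(p(tx)^2)\leq t^{-b}I_b(p^2)$. Therefore
\[
\Lambda_b(R-1)\leq2\Lambda_b(d-1)\int_0^1(1-t)t^{-b}dt=\frac{\Lambda_b(d-1)}{(1-b)(1-b/2)},
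\]
that is,
\[
\prod_{k=R}^{d-1}(1+b/k)^2\leq\frac1{(1-b)(1-b/2)}\qquad\text{for all }b\in(0,1).
\]
Both sides equal $1$ at $b=0$. Comparing their derivatives there gives $2\sum_{k=R}^{d-1}1/k\leq3/2$. Finally, $\sum_{k=R}^{d-1}1/k>\log(d/R)$.
\end{proof}

\subsection{Sextic and octic coupling}

Here the obstruction is different. We construct an SOS-convex polynomial $x^{2d}+y^{2d}+l$ in which $l$ has low degree, vanishes on the diagonal, and is negative somewhere.

In this subsection $d\geq5$. We put $\iota:=0$ if $d$ is odd and $\iota:=1$ if $d$ is even, and we set
\[
\kappa:=(d-1+\iota)/2\geq2+\iota,\qquad u:=x-y,\qquad\xi:=v-w.
\]
We shall use the formula
\begin{equation}\label{hess}
H_{x^au^b}=a(a-1)x^{a-2}u^bv^2+2ab\,x^{a-1}u^{b-1}v\xi+b(b-1)x^au^{b-2}\xi^2.
\end{equation}

\begin{lemma}\label{lem:base}
For large $K$, the polynomial $\varphi:=x^{2d}+y^{2d}+l_0$, where
\[
l_0:=(x^2+y^2)(u^2+u^4)+\iota(x^4+y^4)u^4+2K\sum_{i=1}^{3+\iota}u^{2i},
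\]
is SOS-convex, and $U(H_\varphi)$ contains
\begin{equation}\label{list}
x^kuv,\ y^kuw\ \ (0\leq k\leq\kappa),\quad u^2v,\quad u^2w,\quad x\xi,\quad u^i\xi\ \ (0\leq i\leq2+\iota).
\end{equation}
\end{lemma}
\begin{proof}
We have $\varphi(x,y)=\beta(x,y)+\beta(y,x)$ with
\[
\beta:=x^{2d}+x^2u^2+x^2u^4+\iota x^4u^4+K\sum_{i=1}^{3+\iota}u^{2i}.
\]
By \eqref{hess}, $H_\beta=h+q+Kh'$, where
\begin{align*}
h&:=\big(2d(2d-1)x^{2d-2}+2u^2+2u^4+12\iota x^2u^4\big)v^2\\
&\qquad+\big(2x^2+12x^2u^2+12\iota x^4u^2\big)\xi^2,\\
q&:=(xuv)(8\xi+16u^2\xi)+32\iota\,(x^3uv)(u^2\xi),\\
h'&:=\sum_{i=1}^{3+\iota}2i(2i-1)u^{2i-2}\xi^2.
\end{align*}
Both $h$ and $h'$ are SOS. The space $U(h')$ contains $u^i\xi$ for $0\leq i\leq2+\iota$, and $U(h)$ contains $x^{d-1}v$, $uv$, $u^2v$, $x^\iota u^2v$ and $x\xi$. Since
\[
(x^\kappa uv)^2=(x^{d-1}v)(x^\iota u^2v),
\]
Lemma~\ref{lem:U} (ii) gives $x^\kappa uv\in U(h)$. For $0\leq k\leq\kappa$, the polynomial $1+x^{2\kappa}-x^{2k}$ is nonnegative, hence SOS, and so $x^kuv\in U(h)$ as well.

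As $\kappa\geq2+\iota$, Lemma~\ref{lem:U} (iii) now shows that $h/2+q+Kh'/2$ is SOS for large $K$. Then $H_\beta$ is SOS, and $U(H_\beta)$ contains $U(h)$ and $U(h')$. To treat $\beta(y,x)$, exchange $(x,v)$ with $(y,w)$; this only changes the signs of $u$ and $\xi$.
\end{proof}

\begin{proposition}\label{prop:flat}
There is a polynomial $l(x,y)$ of degree $6+2\iota$ that is divisible by $(x-y)^2$ and takes a negative value, such that
\[
f:=x^{2d}+y^{2d}+l
\]
belongs to $\cN(2,d,6+2\iota)$. Moreover, $f\notin\cC_{d-1}$.
\end{proposition}
\begin{proof}
Put $l:=l_0+\varepsilon x^{3+\iota}u^3$ with $\varepsilon>0$. By \eqref{hess}, the Hessian form of $x^{3+\iota}u^3$ is a linear combination of
\[
(x^{1+\iota}uv)(u^2v),\qquad(x^{2+\iota}uv)(u\xi),\qquad x^{3+\iota}u\xi^2.
\]
The first two are products of members of \eqref{list}. For the third, write
\[
x^{3+\iota}u\xi^2=(x\xi)\big(x^{2+\iota}uv-y^{2+\iota}uw\big)-xu\big(x^{2+\iota}-y^{2+\iota}\big)w\xi.
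\]
As a form in $(y,u)$, the factor $xu(x^{2+\iota}-y^{2+\iota})$ has degree $4+\iota$ and is divisible by $u^2$. So the last term is a linear combination of
\[
(u^2w)(u^{2+\iota}\xi)\qquad\text{and}\qquad(y^auw)(u^{3+\iota-a}\xi),\quad1\leq a\leq2+\iota,
\]
which are again products of members of \eqref{list}. By Lemma~\ref{lem:U} (ii), $f$ is SOS-convex for small $\varepsilon$. It is nonnegative, since $f$ and $\nabla f$ vanish at the origin.

Now fix $u\in(-\varepsilon/2,0)$. Then $l(x,x-u)$ has degree $3+\iota$ in $x$, and its leading coefficient is $u^3(\varepsilon+2\iota u)<0$. So $l$ takes a negative value.

Finally, suppose that $f=\sigma+\sigma_1(x)+\sigma_2(y)$ with nonnegative summands and $\deg\sigma<2d$. Restriction to the diagonal gives $0\leq\sigma_j(x)\leq2x^{2d}$ for all $x$, so $\sigma_j$ is a constant multiple of $x^{2d}$. Comparing the terms of degree $2d$ shows that both constants equal $1$. Hence $\sigma=l$, a contradiction.
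\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} {\rm(iii)}]
Since $2d>\nu\geq6$, we have $d\geq4$. If $d$ is odd or $\nu\geq8$, then $d\geq5$, and Proposition~\ref{prop:flat} gives $R=d$. Otherwise $d$ is even. Then $R\geq d-1$ follows from Proposition~\ref{prop:flat} with $d-1$ in place of $d$ if $d\geq6$, and from Example~\ref{ex:small} if $d=4$.
\end{proof}

\subsection{A consequence for the BSOS-SPLD hierarchy}

Describe the box $[-1,1]^n$ by the constraints $0\leq(1+x_j)/2\leq1$. Let $\mathcal H_k$ be the set of products of at most $k$ factors of the form $(1\pm x_j)/2$. Whatever univariate degrees are chosen, the $k$-th BSOS-SPLD bound \cite[Section~3.1]{JLT2025} for the minimum of $f$ on the box is at most
\[
\mu_{k,r}(f):=\sup_{\mu\in\R,\ c_h\geq0}\Big\{\mu\colon f-\mu-\sum_{h\in\mathcal H_k}c_hh\in\cC_r\Big\}.
\]

\begin{corollary}\label{cor:bsos}
Let $1\leq r<R(n,d,\nu)$. There is a strongly convex $\bar f\in\cN(n,d,\nu)$ such that every convex $f\in\cV(n,d,\nu)$ sufficiently close to $\bar f$ satisfies
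\[
\mu_{k,r}(f)<\min_{[-1,1]^n}f\qquad\text{for all }k\in\N.
\]
\end{corollary}
\begin{proof}
Take $f_0\in\cN(n,d,\nu)\setminus\cC_r$. After translating a minimizer to the origin and subtracting the minimum, we may assume that $f_0(0)=0$. By closedness, $\bar f:=f_0+\delta\|\bx\|^2$ is not in $\cC_r$ for small $\delta>0$.

If $f$ is convex and close to $\bar f$, then $f>f(0)$ on the boundary of the box. So $f$ has a global minimizer $\va$ in the open box. As $f(\va)$ is close to $0$, we also have $f-f(\va)\notin\cC_r$.

Suppose that $\mu_{k,r}(f)=f(\va)$. For feasible $\mu$ and $(c_h)$, evaluation at $\va$ gives $\sum_hc_hh(\va)\leq f(\va)-\mu$. Every $h(\va)$ is positive, so all $c_h$ tend to zero along a maximizing sequence. Closedness then gives $f-f(\va)\in\cC_r$, a contradiction.
\end{proof}

\begin{remark}
The corollary also covers the BSDSOS-SPLD hierarchy of \cite{YJL2026}, whose cone is contained in $\cC_r$. In contrast, for the SOS-convex objectives in the corollary, the standard BSOS hierarchy \cite{LTY2017} with the cone $\Sigma[\bx]_d$ is exact at its first step.
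\end{remark}

\section{Exact relaxations without the splitting hypothesis}\label{sect:4}

\subsection{A relaxation whose size is linear in the degree}

The Newton polytope of an SPLD polynomial may be a full simplex. Each diagonal entry of its Hessian, however, has high degree in one variable only. We therefore apply Reznick's Newton polytope argument \cite{Reznick1978} to these entries, and then use \eqref{taylor}.

Let $d>\rho\geq2$. Define
\[
P_j:={\rm span}\Big\{\bx^{\ba}\colon\frac{\alpha_j}{d-1}+\frac{|\ba|-\alpha_j}{\rho-1}\leq1\Big\},\qquad W^\rho:=\sum_{j=1}^n(P_j+x_jP_j),
\]
and
\[
T_j:=\R[x_j]_d+{\rm span}\{x_i,\ x_ix_j\colon i\neq j\}.
\]
A monomial of $P_j+x_jP_j$ of degree above $\rho$ has $1\leq\alpha_j\leq d$ and $|\ba|-\alpha_j\leq\rho-2$. Hence
\begin{equation}\label{size}
\dim W^\rho\leq s(n,\rho)+nd\,s(n-1,\rho-2).
\end{equation}
Note also that $\dim T_j=d+2n-1$ and $W^2=\R[\bx]_2+\sum_j\R[x_j]_d$.

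\begin{theorem}\label{thm:exact}
Let $n\geq2$ and $d>\rho\geq2$.
\begin{itemize}
\item[\rm(i)] The cone $\Sigma(W^\rho)$ is exact for $(n,d,2\rho)$.
\item[\rm(ii)] The cone $\Sigma[\bx]_2+\sum_{j=1}^n\Sigma(T_j)$ is exact for $(n,d,4)$.
\end{itemize}
\end{theorem}
\begin{proof}
We verify the inclusion in Lemma~\ref{lem:cone}. Let $f\in\cN(n,d,2\rho)$, write $\nabla^2f=F^TF$, and let $F_1,\ldots,F_n$ be the columns of $F$.

(i) Give $x_j$ the weight $1/(d-1)$ and every other variable the weight $1/(\rho-1)$. Each monomial of $\|F_j\|^2=\partial_j^2f$ either divides $x_j^{2d-2}$ or has degree at most $2\rho-2$. So it has weight at most $2$. The parts of highest weight cannot cancel in a sum of squares, and thus the entries of $F_j$ lie in $P_j$. The substitution $\bx\mapsto\va+t(\bx-\va)$ maps $P_j$ into itself. Hence the integrand in \eqref{taylor} lies in the closed convex cone $\Sigma(W^\rho)$ for every $t$, and so does $f$.

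(ii) Let $\rho=2$. By the proof of (i), every monomial of $F$ is a power of a single variable, and $x_j^k$ with $k\geq2$ occurs only in $F_j$. Let $a_{jk}$ be its coefficient vector, and put $E_j:={\rm span}\{a_{jk}\colon k\geq2\}$.

Let $j'\neq j$ and $k'\geq1$, and let $c$ be the coefficient vector of $x_{j'}^{k'}$ in some column $F_i$. For $k\geq2$, the coefficient of $x_j^kx_{j'}^{k'}$ in $\langle F_j,F_i\rangle$ is $\langle a_{jk},c\rangle$ if $i\neq j$, and twice this number if $i=j$. But $\langle F_j,F_i\rangle=\partial_j\partial_if$ has no mixed monomial of degree above two. So $c$ is orthogonal to $E_j$. In particular, $E_1,\ldots,E_n$ are mutually orthogonal.

Let $\pi_j$ be the orthogonal projection onto $E_j$, and put $\pi_0:=I-\sum_{j=1}^n\pi_j$. Then
\[
\nabla^2f=\sum_{j=0}^n(\pi_jF)^T(\pi_jF).
\]
The matrix $\pi_0F$ has degree at most one, so it contributes an element of $\Sigma[\bx]_2$ to \eqref{taylor}. For $j\geq1$, the matrix $\pi_jF$ depends only on $x_j$. Its $j$-th column has degree at most $d-1$, and its other columns have degree at most one. So it contributes an element of $\Sigma(T_j)$.
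\end{proof}

The argument for (ii) is in the spirit of the chordal decomposition of positive semidefinite matrices \cite{Agler1988}.

\begin{remark}[Recovery of a solution]
Let $\cC$ be either cone in Theorem~\ref{thm:exact}. The dual of \eqref{DC} minimizes $L(f)$ over linear functionals $L$ that are nonnegative on $\cC$ and satisfy $L(1)=1$ and $L(g_i)\leq0$. Given such an $L$, put $\va:=(L(x_1),\ldots,L(x_n))$. For each polynomial $g$ in the data, $g-g(\va)-\nabla g(\va)^T(\bx-\va)$ is nonnegative and SOS-convex, so it lies in $\cC$. This gives Lasserre's Jensen inequality \cite{Lasserre2009}, $g(\va)\leq L(g)$. Since evaluations at feasible points are dual feasible, $\va$ solves \eqref{CP} whenever $L$ is optimal.
\end{remark}

\begin{example}
Let $n=d=20$ and $\nu=4$. By Theorem~\ref{thm:main}, exactness of $\cC_r$ requires $r\geq10$, and hence a block of size at least $30{,}045{,}015$. Theorem~\ref{thm:exact} (ii) uses one block of size $231$ and twenty blocks of size $59$. For $n=d=11$ and $\nu=6$, the cone $\cC_r$ needs the dense block of size $705{,}432$, whereas $\dim W^3\leq1695$.
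\end{example}

\subsection{Lower bounds for arbitrary blocks}

Our last result applies to all block cones, including those whose blocks are not spanned by monomials.

\begin{theorem}\label{thm:optimal}
Let $n\geq2$ and $2d>\nu$, and let $\cC$ be a block cone that is exact for $(n,d,\nu)$.
\begin{itemize}
\item[\rm(i)] If $\nu=4$, then the total size of $\cC$ is at least $\dim W^2=s(n,2)+n(d-2)$.
\item[\rm(ii)] If $\nu=6$, then the total size of $\cC$ is at least $s(n,3)$. If also $d\geq7$, then it is at least $n(n-1)(d-2)/4$.
\item[\rm(iii)] If $\nu=6$ and $d\geq7$ is odd, then some block of $\cC$ contains a polynomial whose degrees in $x_1$ and in $x_2$ both exceed $d/4$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

By (ii) and \eqref{size}, the least total size of an exact block cone for $\nu=6$ is $\Theta(n^3+dn^2)$, with absolute constants. By (iii), enlarging the univariate blocks as in Theorem~\ref{thm:exact} (ii) cannot work for sextic coupling in high degree.

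\section{Conclusions and further remarks}\label{sect:5}

Without the splitting hypothesis, the relaxation of \cite{JLT2025} needs an order proportional to $d$ as soon as the coupling is quartic. For sextic coupling and odd $d$, it needs the dense block. Even so, SOS-convex SPLD programs of fixed coupling degree have exact SOS relaxations of size polynomial in $n$ and linear in $d$.

Some questions remain. For $\nu=4,5$, our bounds on $R(n,d,\nu)$ differ by a factor of about $2.12$. For $\nu=6,7$ and even $d$, they differ by one. We do not know whether the order of magnitude in \eqref{size} is optimal for $\rho\geq4$. Finally, Theorem~\ref{thm:optimal} concerns block cones only, and makes no claim about other semidefinite formulations.

\section*{Appendix}

Let $Z$ be the sum of the blocks of $\cC$, intersected with $\R[\bx]_d$. Then $\dim Z$ is at most the total size of $\cC$, and $\cN(n,d,\nu)\subset\Sigma(Z)$ by Lemma~\ref{lem:cone}. We shall also use that a variable absent from a sum of squares is absent from each square.

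\begin{proof}[Proof of Theorem~\ref{thm:optimal} {\rm(i)}]
Let $\nu=2\rho$, and let $p$ be an affine function. In any representation $p^{2k}=\sum_ig_i^2$, we have $|g_i|\leq|p|^k$, so each $g_i$ is a constant multiple of $p^k$. The polynomials $p^{2\rho}$ and $(x_j-c)^{2d}$, $c\in\R$, belong to $\cN(n,d,\nu)$. Hence $Z$ contains all $p^\rho$ and all $(x_j-c)^d$, and so
\[
Z\supset\R[\bx]_\rho+\sum_{j=1}^n\R[x_j]_d.
\]
This proves (i), and also the first bound in (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal} {\rm(ii)}]
It suffices to prove that $\dim Z\geq\binom n2(d-1)/2$ for odd $d\geq7$. For even $d$, apply this bound with $d-1$ in place of $d$.

{\it Step 1: reduction to monomials.} We use the standard degeneration to initial monomials (cf.\ \cite[Chapter~15]{Eisenbud1995}). Call a subspace $Y\subset\R[\bx]_d$ {\it sufficient} if $\dim Y=\dim Z$ and $\cN(n,d,6)\subset\Sigma(Y)$. A substitution $x_j\mapsto tx_j+c$ with $t\neq0$ maps $\cN(n,d,6)$ onto itself, so it preserves sufficiency. A limit of sufficient subspaces in the Grassmannian is sufficient, by the compactness argument in Lemma~\ref{lem:cone}.

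Choose positive integer weights $\omega_j$ for which the monomials of $\R[\bx]_d$ have distinct weights. Take a basis of $Z$ whose monomials of lowest weight are distinct. Substitute $x_j\mapsto t^{\omega_j}x_j$ and let $t\to0$. The limit is the span of these monomials, which is therefore sufficient.

Among the sets of monomials with sufficient span, choose a set $B$ with the least sum of degrees. We claim that $B$ contains all divisors of its members. Fix $j$, and partition $B$ into sets $\{Mx_j^k\colon k\in J_M\}$, where $M$ runs over monomials in the other variables. The square matrix $\big(\binom ki\big)_{k\in J_M,\,0\leq i<|J_M|}$ is invertible, as column operations turn it into a Vandermonde matrix. Thus the span of the polynomials $(1+x_j)^k$, $k\in J_M$, has a basis with lowest terms $1,x_j,\ldots,x_j^{|J_M|-1}$. Consequently, substituting $x_j\mapsto1+tx_j$ and letting $t\to0$ replaces each $J_M$ by $\{0,\ldots,|J_M|-1\}$. By minimality, each $J_M$ already has this form. This proves the claim.

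{\it Step 2: mixed monomials of high degree are needed.} Let $f=x^{2d}+y^{2d}+l$ be as in Proposition~\ref{prop:flat}, and let $f=\|G\|^2$ for a vector $G$ of polynomials. Put $N:=(d-1)/2\geq3$. We claim that $G$ has a mixed monomial of degree above $N$. Otherwise,
\[
G=G_0+\sum_{k=N+1}^d(a_kx^k+b_ky^k),\qquad\deg G_0\leq N.
\]
Since $\|G(x,x)\|^2=2x^{2d}$, we have $b_k=-a_k$ for $N<k<d$. For these $k$, the coefficient of $x^ky^k$ in $\|G\|^2$ is $2\langle a_k,b_k\rangle=-2\|a_k\|^2$. It vanishes because $2k>6$. Thus $G=G_0+a_dx^d+b_dy^d$. Comparing the terms of degree below $d$ in $f=\|G\|^2$ gives $l=\|G_0\|^2$. This is impossible, as $l$ takes a negative value.

{\it Step 3: counting.} For each pair $i<j$, Step 2 applied to $f(x_i,x_j)$ shows that $B$ contains a monomial $x_i^ax_j^b$ with $a,b\geq1$ and $a+b>N$. It has $ab\geq a+b-1\geq N$ mixed divisors, and all of them lie in $B$. Different pairs give different monomials, so $\dim Z=|B|\geq\binom n2N$.
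\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal} {\rm(iii)}]
We use the notation of Lemma~\ref{lem:base}, with $(x,y)=(x_1,x_2)$, $\iota=0$ and $\kappa=(d-1)/2$. Put
\[
h^*:=\xi^2+\sum_{k=0}^\kappa\big((x^kuv)^2+(y^kuw)^2\big).
\]
By that lemma, $H_\varphi-ch^*$ is SOS for some $c>0$. For $t\geq1$, define
\[
\varphi_t(x,y):=t^{2d}\varphi(x/t,y/t)=x^{2d}+y^{2d}+t^{2d}l_0(x/t,y/t).
\]
Then $H_{\varphi_t}=t^{2d-2}H_\varphi(x/t,y/t,v,w)$. Each square in $h^*$ is homogeneous in $(x,y)$ of degree at most $d+1$. Hence $H_{\varphi_t}-ct^{d-3}h^*$ is SOS.

Let $\psi:=\sum_{k=1}^d(x^{2k}+y^{2k})$. The space $U(H_\psi)$ contains $x^kv$ and $y^kw$ for $0\leq k\leq d-1$. Up to a positive factor, the Hessian form of $x^{d+1}-y^{d+1}$ is
\[
x^{d-1}v^2-y^{d-1}w^2=\xi\,(x^{d-1}v+y^{d-1}w)+\sum_{a+b=d-2}u\,x^ay^bvw.
\]
In the sum, $\min\{a,b\}\leq\kappa$. So every term on the right is the product of an element of $U(h^*)$ and an element of $U(H_\psi)$. By Lemma~\ref{lem:U} (iii), for each $\eta>0$ there is $t\geq1$ such that
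\[
f_\eta:=x^{d+1}-y^{d+1}+\eta(\psi+\varphi_t)
\]
is SOS-convex. It vanishes with its gradient at the origin, so $f_\eta\in\cN(n,d,6)\subset\cC$.

Suppose that the assertion fails. Grouping the squares in a representation of $f_\eta$, we obtain $f_\eta=\sigma_1+\sigma_2$ with SOS polynomials such that $\deg_y\sigma_1\leq d/2$ and $\deg_x\sigma_2\leq d/2$. No monomial of total degree $d+1$ can occur in both of them, and $f_\eta$ has no mixed monomial of this degree. So the part of $\sigma_1$ of degree $d+1$ is $(1+\eta)x^{d+1}$. Thus $\sigma_1(x,x)\in\R[x]_{2d}$ has a coefficient greater than $1$. On the other hand,
\[
0\leq\sigma_1(x,x)\leq f_\eta(x,x)\leq(2d+2)\eta\qquad\text{for }|x|\leq1.
\]
Since all norms on $\R[x]_{2d}$ are equivalent, this is a contradiction for small $\eta$.
\end{proof}

\end{document}
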